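# Exact American Option Pricing with General Payoffs Needs Nearly Linear Span under Bounded-Degree Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmad et al. price American options on a $T$-step lattice in $O(T\log^2T)$ work and $O(T)$ span by exploiting a single monotone exercise boundary. We ask how far this span can be lowered for time-independent payoffs that are given as data and have such a boundary. We prove unconditionally that any exact algorithm of polynomial work, possibly randomized, needs $\Omega(T/\log^2T)$ span if its tests and output are bounded-degree polynomials in the payoff values. This class contains the looping, tiled and FFT-based algorithms. The bound holds for the binomial and trinomial models, and for the explicit Black-Scholes-Merton scheme under a step-size condition.

More precisely, if the boundary crosses at most $n\le T/3$ price levels, the best span in this class is $n$ up to factors polylogarithmic in $T$, and it is attained with near-linear work. For the standard binomial or trinomial call with fixed market parameters and positive dividend yield, our algorithm lowers the span of exact pricing to $O(\sqrt T\log^2T)$. The lower bounds do not cover algorithms specialized to the standard payoff.

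## 1 Introduction

The holder of an **American option** may collect a payoff, which depends on the price of an asset, at any time up to expiry. Lattice methods value this right by a nonlinear stencil. Let $x\in\mathbb Z$ index price levels, let $t$ count steps to expiry, and let $g(x)$ be the payoff. Then

$$v_0=g,\qquad v_t=\max(Pv_{t-1},\,g),\qquad (Pv)(x)=s_-v(x-1)+s_0v(x)+s_+v(x+1).\tag{1}$$

The **price** at the current level $x_*$ is $v_T(x_*)$. Throughout, $s_\pm>0$, $s_0\ge0$ and $s_-+s_0+s_+\le1$. The binomial model (BOPM), the trinomial model (TOPM) and the explicit Black-Scholes-Merton scheme (BSM) differ in these weights.

Following Ahmad et al. [1], we call cell $(x,t)$ **red** if $(Pv_{t-1})(x)\ge g(x)$, and **green** otherwise. They showed that one monotone divider separates the colors for standard calls and puts. Applying the FFT-based stencil algorithm of [2] to the red side, they reduced the work from $\Theta(T^2)$ to $O(T\log^2T)$. Their span is $\Theta(T)$, however, and at $T=2^{15}$ their code stops scaling between four and eight cores.

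We study whether a monotone divider allows a much smaller span. Let $f=g-Pg$ be the **cost of waiting** one step. We call $g$ **single-crossing** if, for some $x_0$, we have $f(x)\le0$ for $x\le x_0$ and $f(x)>0$ for $x>x_0$. Every such payoff has the divider structure on which [1] rests (Lemma 2.1). Its **travel** is the number of levels that the divider crosses in $T$ steps.

**Model of Computation.** We use parallel decision trees in the tradition of Valiant [14] and Yao [15]. Each internal node of a **$(W,d)$-tree** holds at most $W$ real polynomials of degree at most $d$ in the values $g(x)$, and branches on all their signs at once. A leaf outputs a color or a polynomial of degree at most $d$. The tree may depend arbitrarily on $T$, $x_*$ and the weights. A randomized tree is a distribution over trees that is correct with probability at least $2/3$ on each input.

Suppose a program of work $W$ and span $D$ only adds, subtracts, compares and scales its payoff-dependent numbers. Given the outcomes of earlier comparisons, each such number is a fixed affine function of $g$. Grouping the comparisons by time step therefore gives a $(W,1)$-tree of depth at most $D$. This covers nested loops, tilings, policy iteration and the algorithms of [1], with all FFTs and linear solves free of charge.

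**Our Contributions.** We prove three results, summarized in Table 1.

1. For single-crossing payoffs of travel at most $n$, where $2\le n\le T/3$ and $W\ge n$, deciding whether to exercise now needs depth $\Omega\big(n/(d\log n\log W)\big)$. Exact pricing needs the same depth, less one. This holds under BOPM and TOPM, and under BSM with a step-size condition (Theorems 2.7, 3.2 and 4.1). It holds even if the time at which each level turns red is known in advance to within two steps.
2. With fixed market parameters (and a fixed mesh ratio below $1/4$ under BSM), pricing to $B$ bits needs depth $\Omega\big(B^{1/3}/(d\log B\log W)\big)-1$. Here $W\ge T$ and $C\log T\le B\le T^3$ for a constant $C$ (Theorem 5.1).
3. An exact algorithm with linear tests matches the first bound up to polylogarithmic factors (Theorem 6.1).

| Result | Payoffs | Work | Span |
|---|---|---|---|
| Nested loops | all | $\Theta(T^2)$ | $\Theta(T\log T)$ |
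| Ahmad et al. [1] | standard call or put | $O(T\log^2T)$ | $O(T)$ |
| Our algorithm | single-crossing, travel $\le n$ | $O(T\log T\log n)$ | $O(n\log^2(2T/n))$ |
| Our lower bound | single-crossing, travel $\le n\le T/3$ | $T^{O(1)}$ | $\Omega(n/(\log n\log T))$ |
| Our lower bound | single-crossing | $T^{O(1)}$ | $\Omega(T/\log^2T)$ |

*Table 1. Exact pricing. The lower bounds assume bounded degree $d$.*

The lower bounds do not cover unbounded-degree arithmetic or bit operations on the payoff values. They also say nothing about algorithms tailored to one payoff formula, or about accuracy $1/\mathrm{poly}(T)$.

**How Our Bound Differs from Earlier Results.** The closest later work we know is Gregory's [7], which extends FFT-based stencil algorithms to an arbitrarily moving interval revealed online. Its span is linear in $T$ up to logarithms, and it leaves a matching lower bound unproved. In our setting the whole input is available at the start, so an algorithm may guess the divider and correct it. General Markov decision processes are P-complete [11], but that reduction chooses the transition graph freely, whereas (1) is a fixed walk on a line. We know of no earlier polynomial lower bound on the span of (1).

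Unconditional parallel lower bounds usually count regions of the input space [10, 15]. A direct count gives nothing here. There are only $2^{O(T)}$ dividers, and a single round of $O(T)$ linear tests can create that many regions.

Instead, we build a payoff with $n$ simultaneous ties and show that no linear test can isolate a few late ties from the earlier ones. We then break the ties in small random batches, in the spirit of random restrictions [4]. The first step uses the Lindström–Gessel–Viennot lemma [5, 9]. The independence pattern that it yields is Ardila's Catalan matroid [3], and realizing matroids by planar networks is a known idea [9, 12]. Corollary 2.5 parallels the column-distance property of the convolutional codes in [6].

**Consequences for Nonlinear Stencils.** A monotone free boundary is enough for near-linear work, but in our model it is not enough for small span. The bound also applies to ReLU networks. Once the signs in earlier layers are known, every neuron in the next layer tests an affine function. Hence a polynomial-size ReLU network that maps payoff tables to exact binomial prices has depth $\Omega(T/\log^2T)$. Depth separations of this kind are known for specially constructed functions [8, 13].

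## 2 American Options under the Binomial Model

### 2.1 The Binomial Model (BOPM)

Let $S$ be the stock price, $K$ the strike, $R\ge0$ the interest rate, $Y$ the dividend yield, $V$ the volatility and $E$ the time to expiry. Put $\Delta t=E/T$, $u=e^{V\sqrt{\Delta t}}$ and $p=(e^{(R-Y)\Delta t}-u^{-1})/(u-u^{-1})$. BOPM is (1) with

$$s_-=e^{-R\Delta t}(1-p),\qquad s_0=0,\qquad s_+=e^{-R\Delta t}p.$$

In this section only Lemma 2.4 needs $s_0=0$. We prove everything else for general weights so that Sections 3 and 4 can reuse it.

Let $\sigma$ be the smallest nonzero weight. The equation $s_-/X+s_0+s_+X=1$ has roots $q$ and $r$ with $\sigma\le q\le1\le r$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, coordinatewise for vectors.

### 2.2 Shape of the Red-Green Divider

Define the **margin** $m_t=Pv_{t-1}-g$ and the **premium** $w_t=v_t-g$. A cell is red exactly when its margin is nonnegative, and (1) becomes

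$$w_0=0,\qquad m_t=Pw_{t-1}-f,\qquad w_t=m_t^+.\tag{2}$$

**Lemma 2.1.** *For a single-crossing payoff, $v_t$ and $m_t$ are nondecreasing in $t$. The red cells of row $t\ge1$ are those with $x\le b_t$, where $b_1=x_0$ and $b_{t+1}-b_t\in\{0,1\}$.*

*Proof.* We have $v_1\ge v_0$, and the update (1) preserves order. This gives monotonicity, so a red level stays red. Since $m_1=-f$, we have $b_1=x_0$. If $x>b_t+1$, then $w_t$ vanishes at $x-1$, $x$ and $x+1$, so $m_{t+1}(x)=-f(x)<0$. ∎

The travel is $b_T-b_1$.

### 2.3 Payoffs with a Tie at Every Level

A **schedule** is a list of integers $3\le t_1<\dots<t_n=T$, with $n\ge2$, whose consecutive gaps are odd and at least 3. For any $2\le n\le T/3$, one example is $t_k=T-3(n-k)$. Fix a schedule and put $H=t_n-t_1$. We number the levels so that $x_*=n$.

A single-crossing payoff **follows the schedule** if $x_0=0$, its travel is at most $n$, and each level $k\in[1,n]$ is green in rows $t\le t_k-2$ and red in rows $t_k+2\le t\le T$.

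We call cell $(k,t_k)$ **gate $k$**. A cell $(x,t)$ with $1\le t\le T$ is **open** if $x\le0$, or if $1\le x\le n$ and $t>t_x$. A **path** takes steps from $(x,t)$ to $(x+1,t+1)$, $(x,t+1)$ or $(x-1,t+1)$, with weights $s_-$, $s_0$ and $s_+$ respectively. Steps of weight zero are omitted. The weight of a path is the product of its step weights.

Let $\phi_1$ be the indicator function of level 0. For $2\le t\le T$, let $\phi_t=P\phi_{t-1}$ on open cells and $\phi_t=0$ elsewhere. Put

$$w_t^*=\phi_1+\dots+\phi_t,\qquad \mu=s_-^{\,n}\min_t\phi_t(0).$$

The minimum is over $1\le t\le T$, restricted to odd $t$ if $s_0=0$. We have $\mu>0$, since a path can stay at level 0 or alternate between levels $0$ and $-1$. Define

$$f^*(x)=\begin{cases}0,&x<0,\\-1,&x=0,\\(Pw^*_{t_x-1})(x),&1\le x\le n,\\ \mu(\sigma/3)^x,&x>n,\end{cases}\qquad m_t^*=Pw^*_{t-1}-f^*.$$

Lemma 2.2 shows that this cost of waiting produces a tie at every gate.

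**Lemma 2.2.**

*(a) The pair $(w^*,m^*)$ solves (2) with $f=f^*$ for $t\le T$, and every gate has margin $0$.*

*(b) If $1\le k\le n$, $1\le t\le T$ and $|t-t_k|\ge2$, then $m_t^*(k)$ has the sign of $t-t_k$ and absolute value at least $\mu$. If $s_0>0$, this also holds when $|t-t_k|=1$.*

*(c) $\sum_{k\ge1}f^*(k)q^{-k}\le1-\mu/2$.*

*Proof.* (a) We have $m_1^*=-f^*$ and $m_t^*-m_{t-1}^*=P\phi_{t-1}\ge0$. For $x\le0$, summing gives $m_t^*(x)=w_t^*(x)\ge0$. For $1\le k\le n$, the definition of $f^*$ gives $m^*_{t_k}(k)=0$. Hence $m_t^*(k)\le0=w_t^*(k)$ for $t\le t_k$, and $m_t^*(k)=w_t^*(k)$ for $t>t_k$. For $x>n$, we have $m_t^*(x)=-f^*(x)<0=w_t^*(x)$.

(b) Let $t_k-1\le t\le T$. The straight path from $(0,t-k)$ to $(k,t)$ has open intermediate cells, because the gaps are at least 3. So

$$m_t^*(k)-m_{t-1}^*(k)\ge s_-^{\,k}\phi_{t-k}(0).$$

This is at least $\mu$ for every such $t$ if $s_0>0$, and for every second $t$ otherwise. Now use $m^*_{t_k}(k)=0$ and monotonicity.

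(c) The operator $P$ preserves the mass $\sum_x\phi(x)q^{-x}$, and $\phi_1$ has mass 1. Zeroing the cells that are not open removes total mass $f^*(k)q^{-k}$ at each level $k\in[1,n]$, and nothing elsewhere. The mass left in row $T$ is at least

$$\phi_T(0)+\phi_T(1)\ge\phi_T(0)+s_-\phi_{T-1}(0)\ge\mu.$$

So the terms with $k\le n$ sum to at most $1-\mu$. The remaining terms sum to at most $\mu\sum_{k>n}3^{-k}\le\mu/2$. ∎

For $j<k$, let $\Gamma_{kj}$ be the total weight of the paths from gate $j$ to gate $k$ whose intermediate cells are all open. Set $\Gamma_{kj}=0$ for $j\ge k$. All entries of $\Gamma$ lie in $[0,1]$. Put

$$\kappa=\frac{\mu(\sigma/3)^{n+1}}{2T},\qquad \epsilon_0=\frac{\kappa}{n(1+H)^n}.$$

Lemma 2.3 shows that near $f^*$ the stencil reduces to a system on the gates.

**Lemma 2.3.** *There is a family of payoffs $g_y$, affine in $y\in\mathbb R^n$, with the following properties whenever $\|y\|_1\le\epsilon_0$.*

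*(a) The payoff $g_y$ follows the schedule, vanishes for $x\le0$, is nondecreasing, and satisfies $g_y(n)\le\sigma^{-n}$.*

*(b) Its gate margins $z_k=m_{t_k}(k)$ satisfy $y=z-\Gamma z^+$.*

*Proof.* For $c\in\mathbb R^n$, extended by zero outside $[1,n]$, put $f=f^*-c$. Setting $g(x)=0$ for $x\le0$ and solving $g-Pg=f$ from left to right defines $g$ as an affine function of $c$. Assume $\|c\|_1\le\kappa$.

By (2) and induction,

$$\|m_t-m_t^*\|_\infty\le T\kappa=f^*(n+1)/2<\mu.$$

So the signs in Lemma 2.2(b) persist, and level $n+1$ stays green. Taking $t=1$ shows that $f>0$ on $[1,n]$. Thus $g$ is single-crossing and follows the schedule.

Let $F(x)=g(x+1)-rg(x)$. The equation $g-Pg=f$ reads $F(x)=qF(x-1)-f(x)/s_+$. For $x\ge0$ this gives

$$F(x)=\frac{q^x}{s_+}\Big(1-\sum_{k=1}^xf(k)q^{-k}\Big)\ge0,$$

by Lemma 2.2(c) and $\kappa\sigma^{-n}\le\mu/2$. Hence $g$ is nonnegative and nondecreasing. Also $g(1)=1/s_+$, and $s_+g(x+1)\le g(x)$ for $x\ge1$. So $g(n)\le\sigma^{-n}$.

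Now consider $\tilde w=w-w^*$. If $s_0=0$, restrict attention to the cells where $x+t$ has the parity common to all gates, since the gates depend on no others. Because the signs persist:

- on open cells, $\tilde w_t=P\tilde w_{t-1}+c$;
- at gate $k$, $\tilde w=z_k^+$, where $z_k=(P\tilde w_{t_k-1})(k)+c_k$;
- on all other cells, $\tilde w=0$.

Unrolling these equations gives $z=Ac+\Gamma z^+$ for a matrix $A$ independent of $c$. An open cell at level $j\ge1$ is later than gate $j$, so $A$ is unit lower triangular. Its off-diagonal entries are nonnegative. They sum to at most $H$ in each row, because the paths from one grid row to a given cell have total weight at most 1.

Forward substitution now gives $\|A^{-1}y\|_1\le n(1+H)^n\|y\|_1$. Take $g_y$ to be the payoff with $c=A^{-1}y$. ∎

### 2.4 No Linear Test Is Local

The map $\Phi(z)=z-\Gamma z^+$ is a bijection, since $\Gamma$ is strictly lower triangular. We can write

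$$\Phi(z)=\sum_{j=1}^n\big(z_j^+\rho_j^++z_j^-\rho_j^-\big),\qquad \rho_j^+=(\mathrm{Id}-\Gamma)e_j,\quad\rho_j^-=-e_j.$$

We call $\rho_j^+$ and $\rho_j^-$ the two **rays** of gate $j$. They are the input directions that break tie $j$ toward red or green while leaving the other gate margins unchanged.

A set of rays is **ballot** if, for every $k$, it contains at least $k$ rays of gates $1,\dots,k$. Let $\zeta$ be the smallest absolute determinant of a ballot set of exactly $n$ rays. The set of all $\rho_j^-$ shows that $\zeta\le1$.

We use the Lindström–Gessel–Viennot (LGV) lemma [5, 9] in the following form. Take a finite weighted acyclic digraph with equally many sources and sinks. The determinant of the matrix of total source-to-sink path weights is a sum over all families of vertex-disjoint paths joining the sources to the sinks. Each family contributes its weight times the sign of the permutation it induces.

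**Lemma 2.4.** *If $s_0=0$, then $\zeta\ge\sigma^{nH}$.*

*Proof.* Take a ballot set of $n$ rays. Let $I$ be the gates that contribute both rays, $J$ those that contribute neither, and $O$ those that contribute only $\rho^+$. Read the gates of $I$ as opening brackets and those of $J$ as closing brackets. The ballot condition says that this bracket sequence is balanced.

Expanding the determinant along the columns $-e_j$ leaves the minor of $\mathrm{Id}-\Gamma$ with rows $J\cup O$ and columns $I\cup O$. Its $O\times O$ block is unit triangular. Taking the Schur complement, the determinant equals

$$\pm\det\big(\Gamma_{JI}+\Gamma_{JO}(\mathrm{Id}-\Gamma_{OO})^{-1}\Gamma_{OI}\big).\tag{3}$$

Entry $(k,j)$ of this matrix is the total weight of the paths from gate $j\in I$ to gate $k\in J$ whose intermediate cells are open or are gates of $O$. We apply the LGV lemma to these paths.

*All disjoint families have the same sign.* Suppose a family contains paths $j\to k$ and $j'\to k'$ with $j<j'<k<k'$. In the row of a gate, all open cells lie to the left of that gate. So the first path is left of the second at time $t_{j'}$, and right of it at time $t_k$. The difference of their levels is even and changes by at most 2 per step, so the paths meet. Hence a disjoint family induces a noncrossing matching with each source before its sink. The bracket matching is the only such matching.

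*A disjoint family exists.* Join each matched pair $j<k$ by the path that first moves only left and then only right. Its first leg lies on the line $t+x=t_j+j$, and its second on the line $t-x=t_k-k$. Since the gaps are odd, these lines meet at a lattice cell. The intermediate cells have the form $(j-i,t_j+i)$ or $(k-i,t_k-i)$ with $i\ge1$, so they are open.

Paths of pairs that are not nested occupy disjoint time ranges. Suppose instead that $j<j'<k'<k$. Both $t_i+i$ and $t_i-i$ increase strictly with $i$. So the inner path satisfies $t+x>t_j+j$ and $t-x<t_k-k$ throughout, and it avoids both legs of the outer path.

This family has at most $nH/2$ steps, each of weight at least $\sigma\ge\sigma^2$. No cancellation occurs in the LGV sum, so (3) has absolute value at least $\sigma^{nH}$. ∎

For the rest of this section assume $\zeta>0$, and put $\eta=\zeta/n!$. A nonzero vector $a$ **sees** a ray $\rho$ if $|a\cdot\rho|\ge\eta\|a\|_\infty$.

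**Corollary 2.5.** *For every nonzero $a\in\mathbb R^n$ there is a $k$ such that $a$ sees at least $k+1$ of the $2k$ rays of gates $1,\dots,k$.*

*Proof.* Otherwise the unseen rays form a ballot set, and so do the first $n$ of them in gate order. Let $Z$ be the matrix with these $n$ columns. Its entries lie in $[-1,1]$, so by Cramer's rule the entries of $Z^{-1}$ have absolute value at most $(n-1)!/\zeta$. From $a^\top=(a^\top Z)Z^{-1}$ we get

$$\|a\|_\infty<n\cdot\eta\|a\|_\infty\cdot(n-1)!/\zeta=\|a\|_\infty,$$

a contradiction. ∎

### 2.5 Lower Bound under BOPM

Fix an integer $W\ge n$, and set

$$M=20nW,\qquad h=\lceil2\ln M\rceil,\qquad L=\Big\lfloor\frac{n}{20h(1+\ln n)}\Big\rfloor,$$

$$\lambda=\frac{\eta}{4Mn^2},\qquad\delta=\frac{\lambda^2}{3},\qquad\epsilon_i=\delta^i\epsilon_0.$$

**The Hard Distribution.** Start with $z=0$ and all gates **free**. Stage $i=1,\dots,L$ has two steps.

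1. List the free gates other than $n$ in increasing order. Independently, **fix** the $l$-th listed gate with probability $\min(1,h/l)$. Each newly fixed gate $j$ receives a uniformly random permanent sign $\chi_j$, and its ray $\rho_j^{\chi_j}$ becomes **active**.
2. For every fixed gate $j$, old or new, draw a fresh uniform $U_j\in\{1,\dots,M\}$. Add $\chi_jU_j\lambda\epsilon_{i-1}/(Mn^2)$ to $z_j$.

After stage $L$, set $z_n=\pm\epsilon_L/4$ by a fair coin. The input is $g_y$ with $y=\Phi(z)$.

Let $y_i$ be the value of $\Phi(z)$ after stage $i$, with $y_0=0$. No $z_j$ ever changes sign, so

$$y_{i+1}-y_i=\frac{\lambda\epsilon_i}{Mn^2}\sum_{j\text{ fixed}}U_j\rho_j^{\chi_j},\qquad\|y_{i+1}-y_i\|_1\le\lambda\epsilon_i.\tag{4}$$

Since $\lambda\le1/4$ and $\delta\le1/2$, the final input satisfies $\|y-y_i\|_1\le\epsilon_i/2$ for every $i$. In particular Lemma 2.3 applies, and the gate margins of $g_y$ are exactly $z$. The coin therefore decides the color of cell $(n,T)$.

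**Settling a Test.** For a nonzero polynomial $Q$ on $\mathbb R^n$, let

$$N_i(Q)=\max_\alpha|\partial^\alpha Q(y_i)|\,\epsilon_i^{|\alpha|},$$

where $\alpha$ ranges over multi-indices. The **order** of $Q$ after stage $i$ is the least $|\alpha|$ that attains this maximum. It is at most $\deg Q$.

Lemma 2.6 shows that a test of order zero is already decided, and that each stage is likely to lower a positive order.

**Lemma 2.6.** *Condition on stages $1,\dots,i$, and let $Q$ have order $o$ after stage $i$.*

*(a) If $o=0$, then $Q(y)$ has the same sign as $Q(y_i)$, whatever happens later.*

*(b) Suppose that $o\ge1$, $i<L$, and at least $h$ gates other than $n$ are free. Then stage $i+1$ lowers the order with probability at least $1-2/M$.*

*Proof.* Write $N=N_i(Q)$ and $\epsilon=\epsilon_i$. Expand a derivative $\partial^\gamma Q$ about $y_i$ at a displacement of $\ell^1$-norm at most $\theta\epsilon$. By the multinomial theorem, the Taylor terms of degree $l$ have total absolute value at most

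$$N\epsilon^{-|\gamma|}\theta^l/l!.\tag{5}$$

(a) Here $|Q(y_i)|=N$, while (5) gives $|Q(y)-Q(y_i)|\le(e^{1/2}-1)N<N$.

(b) Choose $\gamma$ with $|\gamma|=o-1$ such that $a=\nabla\partial^\gamma Q(y_i)$ has $\|a\|_\infty=N\epsilon^{-o}$. We first show that, except with probability $1/M$, the vector $a$ sees an active ray after step 1.

We may assume that it sees none beforehand. Take $k$ from Corollary 2.5. Each already fixed gate has at most one seen ray. So among gates $1,\dots,k$, the number of seen rays of free gates exceeds the number of free gates. Let $l$ be the number of listed gates in $[1,k]$. There are two cases.

- Suppose $k<n$ and $l\le h$. Then one of these $l$ gates has both rays seen, and it is certain to be fixed.
- Otherwise $l\ge h$. The $l$ gates have at least $l$ seen rays, even if gate $n$ had to be discarded. Each of them is fixed with probability at least $h/l$. If gate $j$ has $\nu_j$ seen rays, then no seen ray becomes active with probability at most $\prod_j\big(1-\nu_jh/(2l)\big)\le e^{-h/2}\le1/M$.

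Now suppose $a$ sees the active ray of gate $j$, and condition on all choices in this stage except $U_j$. By (4), the quantity

$$\partial^\gamma Q(y_i)+a\cdot(y_{i+1}-y_i)$$

runs through an arithmetic progression whose step has absolute value at least $4\lambda^2N\epsilon^{1-o}$. So its absolute value is at least $2\lambda^2N\epsilon^{1-o}$ for all but at most one of the $M$ values of $U_j$. By (5), the remaining Taylor terms total at most $\lambda^2N\epsilon^{1-o}$. Except with probability $1/M$, therefore,

$$|\partial^\gamma Q(y_{i+1})|\,\epsilon_{i+1}^{\,o-1}\ge\lambda^2N\delta^{o-1}=3N\delta^o.$$

For $|\alpha|\ge o$, on the other hand, (5) gives

$$|\partial^\alpha Q(y_{i+1})|\,\epsilon_{i+1}^{|\alpha|}\le e^\lambda N\delta^{|\alpha|}\le2N\delta^o.$$

So the new order is less than $o$. ∎

We can now prove the lower bound.

**Theorem 2.7.** *Fix a schedule with $n$ gates and weights with $\zeta>0$, for example any BOPM weights. Let $W\ge n$ and $d\ge1$. Suppose a randomized $(W,d)$-tree finds the color of $(n,T)$ for every nonnegative, nondecreasing payoff that follows the schedule. Then its depth $D$ satisfies*

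$$D>\frac{n}{20\,d\,h\,(1+\ln n)}=\Omega\Big(\frac{n}{d\log n\log W}\Big).$$

*If the tree instead computes $v_T(n)$, exactly or with error less than $\epsilon_L/8$, then $D+1$ satisfies this bound.*

*Proof.* By averaging, it suffices to show that a deterministic tree with $Dd\le L$ errs with probability more than $1/3$ on the hard distribution. If $L=0$, the tree is a leaf and errs with probability $1/2$. So assume $L\ge1$, which gives $n\ge20h$.

Substituting $g=g_y$ turns each test into a polynomial of degree at most $d$ in $y$. We ignore tests that vanish identically, since their signs are known.

Divide the first $Dd$ stages into $D$ phases of $d$ stages, and descend one level of the tree per phase. A phase **succeeds** if every test at the current node has order zero at the start of the phase or after one of its stages. In that case Lemma 2.6(a) determines the signs of these tests at the final input from the stages so far, and we move to the corresponding child. We stop at a leaf or at the first unsuccessful phase.

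The current node always depends only on earlier phases, so Lemma 2.6(b) applies to its tests. Orders are at most $d$. Hence a phase can fail only if one of two events occurs.

1. *More than $n/2$ gates are fixed in total.* A stage fixes at most $h(1+\ln n)$ gates in expectation, so the expected total is at most $n/20$. By Markov's inequality this event has probability at most $1/10$.
2. *Some stage begins with at least $n/2-1\ge h$ listed gates, yet fails to lower the positive order of some current test.* By Lemma 2.6(b) and a union bound, this has probability at most $2LW/M\le1/10$.

So with probability at least $4/5$, the leaf reached by $g_y$ is determined before the final coin is tossed. The tree then errs with probability at least $2/5$. It follows that a correct randomized tree has $Dd\ge L+1$, which is the claimed bound.

Finally, $v_T(n)-g(n)=z_n^+$ is either $0$ or $\epsilon_L/4$. One more test, comparing the output with $g(n)+\epsilon_L/8$, turns a pricing tree into a tree that finds the color. ∎

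Taking $n=\lfloor T/3\rfloor$, $W=T^{O(1)}$ and $d=O(1)$ gives depth $\Omega(T/\log^2T)$.

## 3 American Options under the Trinomial Model

In the TOPM of [1], $u=e^{V\sqrt{2\Delta t}}$ and

$$(s_-,s_0,s_+)=e^{-R\Delta t}\big((1-p)^2,\;2p(1-p),\;p^2\big),\qquad p=\frac{e^{(R-Y)\Delta t/2}-u^{-1/2}}{u^{1/2}-u^{-1/2}}.$$

Thus $s_0^2=4s_-s_+$. Two trinomial paths can change order without sharing a cell, so Lemma 2.4 needs one adjustment.

**Lemma 3.1.** *If $s_0^2\ge4s_-s_+$, then $\zeta\ge\sigma^{nH}$.*

*Proof.* We can factor

$$s_-+s_0X+s_+X^2=(\alpha_1+\beta_1X)(\alpha_2+\beta_2X)$$

with positive $\alpha_i$ and $\beta_i$. Split each step into two half-steps. The $i$-th half-step moves right by $1/2$ with weight $\alpha_i$, or left by $1/2$ with weight $\beta_i$. Allow all half-integer vertices. Total path weights between cells are unchanged, so we may apply the LGV lemma to (3) in this refined graph.

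The difference between the levels of two paths is now an integer that changes by at most 1 per half-step. Paths that change order therefore share a vertex. As in Lemma 2.4, all disjoint families have the same sign.

The left-then-right paths still exist, possibly turning at a half-integer vertex. They are disjoint for the same reason as before. Each full step has weight $s_-$, $s_+$, $\alpha_1\beta_2$ or $\beta_1\alpha_2$. The last two have product $s_-s_+$ and sum $s_0\le1$, so all four are at least $\sigma^2$. The family has at most $nH/2$ full steps, and hence weight at least $\sigma^{nH}$. ∎

**Theorem 3.2.** *The bounds of Theorem 2.7 hold under TOPM for every schedule.*

*Proof.* Lemma 3.1 gives $\zeta>0$. ∎

## 4 American Options under the Black-Scholes-Merton Model

Let $\Delta\tau$ and $\Delta s$ be the dimensionless time and space steps of the explicit scheme in [1]. Put $\omega=2R/V^2$, and let $\nu=\Delta\tau/(\Delta s)^2$ be the **mesh ratio**. The weights are

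$$s_\pm=\nu\pm\frac{\omega-1}{2}\,\frac{\Delta\tau}{\Delta s},\qquad s_0=1-\omega\Delta\tau-2\nu.$$

Ahmad et al. use this scheme for puts. The reflection $x\mapsto-x$ swaps $s_-$ and $s_+$, and the conditions below are symmetric in these weights. So the result applies equally to the mirrored, put-like payoffs.

**Theorem 4.1.** *Let $s_-,s_0,s_+>0$. The bounds of Theorem 2.7 hold under BSM for every schedule if $4\nu+\omega\Delta\tau\le1$. They also hold, without this condition, if $\xi=s_-s_+/s_0^2$ is transcendental.*

*Proof.* In the first case $s_0\ge2\nu=s_-+s_+\ge2\sqrt{s_-s_+}$, so Lemma 3.1 applies.

For the second case, a path from gate $j$ to gate $k$ with $l$ leftward steps has weight

$$s_-^{\,k-j}\,s_0^{\,(t_k-k)-(t_j-j)}\,\xi^{\,l}.$$

After nonzero factors are removed from its rows and columns, each determinant (3) is a polynomial in $\xi$ with integer coefficients. Lemma 3.1, applied to the weights $(\frac14,\frac12,\frac14)$, shows that this polynomial is nonzero at $\xi=1/4$. It therefore has no transcendental root, and $\zeta>0$. ∎

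## 5 Pricing to Finite Accuracy

The hard distribution uses only polynomially many bits of scale, so the bound extends to high-precision approximation.

**Theorem 5.1.** *Fix the market parameters under BOPM or TOPM, or fix them and a mesh ratio $\nu<1/4$ under BSM. There is a constant $C$ such that the following holds for all large $T$, all $W\ge T$ and all $C\log T\le B\le T^3$. If a randomized $(W,d)$-tree of depth $D$ prices every nonnegative single-crossing payoff with relative error $2^{-B}$, then*

$$D+1=\Omega\Big(\frac{B^{1/3}}{d\log B\log W}\Big).$$

*Proof.* In each case $\sigma=\Omega(1)$, the weights sum to $1-O(1/T)$, and $|s_+-s_-|=O(T^{-1/2})$. Hence $\psi=s_0+2\sqrt{s_-s_+}$ is $1-O(1/T)$.

Count the paths from $(0,1)$ to $(0,t+1)$ that stay in $x\le0$. The $j$-th Catalan number $C_j$ is at least $4^j/((j+1)(2j+1))$, so

$$\phi_{t+1}(0)\ge\sum_j\binom t{2j}C_j\,s_0^{\,t-2j}(s_-s_+)^j\ge\frac{\psi^t+(s_0-2\sqrt{s_-s_+})^t}{2(t+1)^2}.$$

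The second term in the numerator is nonnegative under TOPM and BSM, and for even $t$ under BOPM. Thus $\log(1/\mu)=O(n+\log T)$.

Use the schedule $t_k=T-3(n-k)$, for which $H<3n$. Lemmas 2.4 and 3.1 give $\log(1/\delta)=O(n^2+\log W)$. Since $L=O(n/\log W)$, we obtain

$$\log(1/\epsilon_L)=O(n^3+\log T).$$

By Lemma 2.3, every hard payoff has price at most $2\sigma^{-n}$. Take $n=\lfloor cB^{1/3}\rfloor$ for a sufficiently small constant $c\le1/3$, and take $C$ sufficiently large. Relative error $2^{-B}$ then implies absolute error below $\epsilon_L/8$ on the hard payoffs. These are the only payoffs used in the proof of Theorem 2.7, so its bound applies. ∎

## 6 An Algorithm with Nearly Matching Span

We add one step to the trapezoid recursion of [1]. Before splitting a trapezoid, we guess that the divider does not move inside it, and check the guess by the classical method of images.

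We count arithmetic operations and payoff lookups at unit cost. Applying $P^\ell$ to $O(\ell)$ cells by FFT takes $O(\ell\log\ell)$ work [2] and $O(\log\ell)$ arithmetic depth. Charging for thread creation as in [1] multiplies our span by at most $O(\log\log T)$.

**Advancing the Divider.** Put $b_0=x_0$, and recall that $v_t=g$ to the right of $b_t$. The procedure $\mathrm{Advance}(t,\ell)$ receives $b_t$ and the values of $v_t$ on $[b_t-2\ell,b_t]$. It returns $b_{t+\ell}$ and the values of $v_{t+\ell}$ on $[b_t-\ell,b_{t+\ell}]$.

By Lemma 2.1, $v_{t+\ell}(x)=(P^\ell v_t)(x)$ for $x\le b_t-\ell$. So one call and one convolution carry any window $[x,b_t]$ with $x\le b_t-2\ell$ to the window $[x+\ell,b_{t+\ell}]$ in row $t+\ell$.

If $\ell=1$, we apply (1) directly. Otherwise we proceed as follows.

*(1) Guess.* Let $k=b_t+1$. On the levels $x\le k$, define $\hat v_0=v_t$. For $j\ge1$, set $\hat v_j(k)=g(k)$ and $\hat v_j(x)=(P\hat v_{j-1})(x)$ for $x<k$.

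To compute these values, put $F_j(x)=\hat v_j(x)-g(k)r^{x-k}$, and extend $F_j$ to the right by

$$F_j(k+i)=-(s_-/s_+)^iF_j(k-i).$$

Direct substitution shows that $P$ preserves this symmetry, which forces the value 0 at level $k$. Since $P$ also fixes $x\mapsto r^x$, we have $F_j=P^jF_0$. Two convolutions therefore give $\hat v_{\ell-1}(b_t)$ and the values of $\hat v_\ell$ on $[b_t-\ell,b_t]$.

*(2) Check.* Return $b_t$ and $\hat v_\ell$ if

$$s_-\hat v_{\ell-1}(b_t)+s_0g(k)+s_+g(k+1)<g(k).\tag{6}$$

*(3) Split.* Otherwise advance the input window by $\lfloor\ell/2\rfloor$ steps and then by $\lceil\ell/2\rceil$ steps. Each advance uses one recursive call and one convolution. The window is wide enough both times, because the divider never moves left.

**Theorem 6.1.** *For any weights in (1), a single-crossing payoff of travel at most $n$, where $2\le n\le T$, can be priced exactly in $O(T\log T\log n)$ work and $O(n\log^2(2T/n))$ span. The algorithm uses only linear tests and need not know $n$.*

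*Proof.* We claim that (6) holds exactly when $b_{t+\ell}=b_t$. If the divider does not move, then $\hat v_j=v_{t+j}$, and (6) says that $(k,t+\ell)$ is green.

Conversely, we have $\hat v_1=v_{t+1}\ge\hat v_0$ on $x<k$, so $\hat v_j$ is nondecreasing in $j$. Hence (6) implies the same inequality for every earlier $j$. By induction level $k$ stays green and $\hat v_j=v_{t+j}$. This proves the claim, and with it the correctness of the procedure.

To price at $x_*$, first inspect $f(x_*\pm T)$. If $f(x_*-T)>0$, the price is $g(x_*)$. If $f(x_*+T)\le0$, it is $(P^Tg)(x_*)$. Otherwise find $x_0$ by binary search and call $\mathrm{Advance}(0,T)$. Either $x_*$ lies in the returned window, or $x_*>b_T$ and the price is $g(x_*)$.

A call splits only if the divider moves during it. So recursion depth $i$ has at most $\min(2^i,2n)$ calls, each of height $O(T/2^i)$. Summing over $0\le i\le\lceil\log_2T\rceil$, the work is

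$$\sum_i\min(2^i,2n)\,O\big((T/2^i)\log T\big)=O(T\log T\log n),$$

and the span is

$$\sum_i\min(2^i,2n)\,O\big(\log(4T/2^i)\big)=O\big(n\log^2(2T/n)\big).\qquad∎$$

The standard call has small travel, so it benefits directly.

**Corollary 6.2.** *With fixed market parameters and $Y>0$, the standard American call under BOPM or TOPM can be priced exactly in $O(T\log^2T)$ work and $O(\sqrt T\log^2T)$ span.*

*Proof.* Let $g(x)=(Su^x-K)^+$, and let $x_1$ be the first level with $g>0$. The function

$$\bar f(x)=(1-e^{-Y\Delta t})Su^x-(1-e^{-R\Delta t})K$$

is increasing and eventually positive. We have $f\le0$ below $x_1$, $f(x_1)\le\bar f(x_1)$, and $f=\bar f$ above $x_1$. So $g$ is single-crossing, with $x_0\ge x_1-1$.

In both models, $P$ multiplies $u^{\gamma x}$ by

$$1+\Delta t\big(\tfrac12V^2\gamma(\gamma-1)+(R-Y)\gamma-R\big)+o(\Delta t).$$

Since $Y>0$, we can fix $\gamma>1$ so that this factor is less than 1 for all large $T$. Let $x_2$ maximize $g(x)u^{-\gamma x}$, with maximum $a>0$. Induction gives $v_t(x)\le au^{\gamma x}$. Hence $(Pv_t)(x_2)<g(x_2)$, and level $x_2$ is always green.

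The function $(X-K)X^{-\gamma}$ decreases for $X\ge K\gamma/(\gamma-1)$. Thus $Su^{x_2-1}\le K\gamma/(\gamma-1)$, while $Su^{x_1}>K$. The travel is at most $x_2-x_1=O(1/\ln u)=O(\sqrt T)$. ∎

## 7 Conclusion and Future Work

For single-crossing payoffs, polynomial work and bounded-degree tests, the span of exact pricing under the stencils of Sections 2–4 is determined up to logarithms by the travel of the exercise boundary. In the worst case, the $O(T)$ span of [1] can be improved by at most a factor of $O(\log^2T)$ in this setting.

It remains open whether a polynomial span lower bound holds with unrestricted multiplication. We also do not know whether the standard call can be priced exactly in polylogarithmic span by a uniform algorithm of polynomial work, or whether the exponent $1/3$ in Theorem 5.1 is sharp.
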